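# Fully distributed singularity-free prescribed-time solution of finite Markov decision processes and stochastic games without contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mo, Qin and Dasgupta solved deterministic shortest path problems by a distributed protocol that meets a user-defined deadline without using an infinite gain, and asked for a theory covering general Bellman operators. This paper gives such a theory for piecewise affine and semialgebraic operators on finitely many states that are nonexpansive in the maximum norm. No contraction or recurrence condition is imposed, and a fixed point need not exist. For piecewise affine operators, including all finite multichain Markov decision processes and turn-based stochastic games, one continuous time-invariant protocol stops at the exact mean payoff and a bias after a finite time, from every initial state. A common time-varying gain then makes it stop before any given deadline. A second protocol reaches the exact undiscounted value of every finite zero-sum stochastic game at the deadline, and its diverging gain is inactive from an earlier time on. It does so for all such games if and only if its feedback dominates every fractional power near zero. All results assume exact, delay-free evaluations in continuous time.

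## 1 Introduction

A Bellman equation can be solved by a network in which each node holds one unknown and adjusts it using the values of its neighbors. For the generalized adaptive Bellman-Ford algorithm (GABF), Mo, Qin and Dasgupta (2026) showed that the network can finish before a deadline chosen by the user. A fractional-power feedback makes the nodes settle in finite time, in the order of their distances to the sources. A time deformation (Orlov, 2022) then compresses the motion, which ends before the gain diverges. Their paper closes by asking for a prescribed-time theory of general Bellman operators.

Outside deterministic shortest paths, however, there is no order in which the nodes settle, and undiscounted problems raise three further difficulties. The equation may have a continuum of solutions. It may have none, in which case one wants the mean payoff, which can vary from node to node. Finally, in games with simultaneous moves, value iteration can converge at an arbitrarily slow polynomial rate (Hansen, Ibsen-Jensen and Miltersen, 2014).

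Earlier results in these settings are asymptotic. The linear residual flow converges when a fixed point exists (Borkar and Soumyanath, 1997), and convergent iterations of piecewise affine nonexpansive maps converge geometrically (Lins, 2022). Relative value iteration uses a global offset and a constant mean payoff (Abounadi, Bertsekas and Borkar, 2001; Akian et al., 2023). Lee and Ryu (2025) obtain sublinear rates for multichain processes, and Vigeral (2010) studies flows with a slowly vanishing discount. Exact convergence is known for consensus (Wang and Xiao, 2010) and for strongly monotone variational inequalities (Garg et al., 2023). To our knowledge, no distributed finite-time or prescribed-time flow was known for multichain processes or undiscounted stochastic games.

This paper addresses all three difficulties. The main idea is to drive the discount to zero in finite time. The contraction then disappears, but a sufficiently steep continuous feedback still keeps the state close to the discounted solution. For operators that are nonexpansive in the maximum norm, the contributions are as follows.

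- The fractional-power law of Mo et al. settles for every piecewise affine operator with a fixed point, unique or not. The settling bound depends on the network only through an error-bound constant (Theorem 1).
- For every piecewise affine operator, a time-invariant protocol with three scalars per node stops at the mean payoff and a bias. It needs no reference node, initialization or common clock (Theorem 2). With a common time-varying gain, it is a singularity-free prescribed-time protocol (Theorem 3).
- A protocol with one scalar per node computes the vanishing-discount value of every semialgebraic operator in prescribed time, and is singularity-free. This includes all finite zero-sum stochastic games (Theorem 4). Its condition on the feedback is necessary, and every fractional power violates it (Theorem 5).

Section 2 fixes the setting and Section 3 states the results. Section 4 gives examples and Section 5 concludes.

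## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $V=\{1,\dots,n\}$, and let $\mathcal N[i]$ consist of $i$ and its out-neighbors. No connectivity is required. Throughout, $\|\cdot\|$ is the maximum norm, $r_+=\max\{r,0\}$, and $r^{1/3}$ is the real cube root. A feedback $\phi:\mathbb R\to\mathbb R$ is *admissible* if it is continuous, odd, nondecreasing and positive on $(0,\infty)$.

**Assumption 1.** The operator $\mathcal T:\mathbb R^n\to\mathbb R^n$ satisfies $\|\mathcal Tx-\mathcal Ty\|\le\|x-y\|$, and $\mathcal T_i(x)$ depends only on the $x_j$ with $j\in\mathcal N[i]$.

The operator is *piecewise affine* if it is affine on each of finitely many closed polyhedra covering $\mathbb R^n$. It is *semialgebraic* if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. The first property implies the second.

**Remark 1.** A zero-sum stochastic game with finitely many states and actions has the operator (Shapley, 1953)
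$$
\mathcal T_i(x)=\operatorname{val}_{a,b}\Big[c_i(a,b)+\sum_j p_{ij}(a,b)x_j\Big]. \tag{1}
$$
Here val is the mixed value of a matrix game, $p_{ij}\ge0$ and $\sum_jp_{ij}\le1$. This operator satisfies Assumption 1 and is semialgebraic. It is piecewise affine if the game is turn-based, meaning that at each state only one player has a choice. Markov decision processes (MDPs) are a special case. GABF satisfies Assumption 1 when its kernels are defined on $\mathbb R$ and have Lipschitz constant $L\le1$. Kernels with $L>1$, which Mo et al. allow, are not treated here.

**Definition 1.** A pair $(g,h)$ is a *Bellman pair* if
$$
\mathcal T(h+sg)=h+(s+1)g\quad\text{for all sufficiently large }s. \tag{2}
$$
We call $g$ the *mean payoff* and $h$ a *bias*.

Iterating (2) and using nonexpansiveness gives $\mathcal T^k(x)/k\to g$ for every $x$, so $g$ is unique. If $g=0$, then $h$ is a fixed point. For an MDP, (2) is the system of multichain optimality equations. In a turn-based game, actions attaining $\mathcal T_i(h+sg)$ for all large $s$ are mean-payoff optimal, because fixing them for either player preserves (2).

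We use three known facts.

**Lemma 1.** *Suppose Assumption 1 holds.*

(a) (Kohlberg, 1980) *If $\mathcal T$ is piecewise affine, there is a pair $(g^*,h^*)$ for which the equality in (2) holds for all $s\ge0$.*

(b) (Robinson, 1981) *If $\mathcal T$ is piecewise affine and has a fixed point, there are $\kappa_0,\varepsilon_0>0$ such that $\operatorname{dist}(x,\operatorname{Fix}\mathcal T)\le\kappa_0\|\mathcal Tx-x\|$ whenever $\|\mathcal Tx-x\|\le\varepsilon_0$.*

(c) (Puiseux expansion; see Neyman, 2003) *A bounded semialgebraic function on $(0,1]$ equals a convergent series $\sum_{k\ge0}a_k\lambda^{k/q}$ on some interval $(0,\lambda_0]$, with $q$ a positive integer.*

By (b), for each $D>0$ the constant $\kappa=\max\{\kappa_0,D/\varepsilon_0\}$ satisfies
$$
\operatorname{dist}(x,\operatorname{Fix}\mathcal T)\le\kappa\|\mathcal Tx-x\|\quad\text{whenever }\operatorname{dist}(x,\operatorname{Fix}\mathcal T)\le D. \tag{3}
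$$

For semialgebraic $\mathcal T$, put $\mathcal P(\lambda,x)=\lambda\mathcal T(x/\lambda)$. This is nonexpansive in $x$ and, by Lemma 1(c), has a limit as $\lambda\downarrow0$. It therefore extends to a continuous semialgebraic map on $[0,1]\times\mathbb R^n$. For a game, $\mathcal P$ is (1) with $c_i$ replaced by $\lambda c_i$, so evaluating it involves no division.

Given a deadline $T_p>0$, define on $[0,T_p)$
$$
\tau(t)=\frac{t}{T_p-t},\qquad \bar\eta(t)=\dot\tau(t)=\frac{(1+\tau(t))^2}{T_p}. \tag{4}
$$
Terms multiplied by $\bar\eta(t)$ are dropped for $t\ge T_p$.

**Definition 2.** A protocol is *fully distributed* if node $i$ uses only $\mathcal T_i$, the states in $\mathcal N[i]$, and possibly $t$ and $T_p$. It solves a problem *in prescribed time* if every trajectory is constant on $[T_p,\infty)$ at a solution of the problem. It is *singularity-free* if along every trajectory there is $T_p^*<T_p$ such that all terms multiplied by $\bar\eta$ vanish on $[T_p^*,T_p)$.

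As in Mo et al. (2026), $T_p^*$ may depend on the problem and the trajectory, whereas $T_p$ does not.

## 3 Prescribed-time stabilization

We treat first equations that have a solution, then piecewise affine equations that may have none, and finally semialgebraic ones. Proofs not given here are in the Appendix.

### 3.1 The fractional-power control strategy

Consider the residual flow
$$
\dot x_i=\phi(\mathcal T_i(x)-x_i),\qquad i\in V. \tag{5}
$$
The fixed time strategy of Mo et al. is the case $\phi(r)=\operatorname{sgn}(r)(\beta_1|r|^\alpha+\beta_2|r|^{\alpha'})$ with $0<\alpha<1<\alpha'$. Although this feedback is not Lipschitz, solutions are unique in forward time.

**Lemma 2.** *Let $F(t,x)$ be continuous and nonexpansive in $x$, and let $u(t,r)$ be continuous and nondecreasing in $r$. Then the distance between two solutions of $\dot x_i=u(t,F_i(t,x)-x_i)$ is nonincreasing.*

*Proof.* If $x_i-y_i=\|x-y\|$, then $F_i(t,x)-x_i\le F_i(t,y)-y_i$, so $\dot x_i\le\dot y_i$. The opposite sign is symmetric. Hence the right derivative of $\|x-y\|$ is nonpositive. ∎

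The next lemma replaces the ordering of the nodes used for GABF. Its proof is a nonlinear, continuous-time version of the two-index recursion of Baillon and Bruck (1996) and Cominetti, Soto and Vaisman (2014).

**Lemma 3.** *Suppose Assumption 1 holds, $\mathcal T$ has a fixed point, and $\phi$ is admissible. Then the solution of (5) exists for all $t\ge0$, and $\|\mathcal Tx-x\|$ and $\operatorname{dist}(x,\operatorname{Fix}\mathcal T)$ are nonincreasing. If their initial values are $M>0$ and $D$, the residual is at most $M/2$ at time*
$$
t_1=\frac{192\,D^2\,\phi(2M)}{M\,\phi(M/4)^2}. \tag{6}
$$

**Theorem 1.** *Suppose Assumption 1 holds and $\mathcal T$ is piecewise affine with a fixed point. Let $\operatorname{dist}(x(0),\operatorname{Fix}\mathcal T)\le D$ and let $\kappa$ satisfy (3). Let $\phi$ be admissible, with $\phi(r)\ge\beta r^\alpha$ and $\phi(8r)\le\gamma\phi(r)$ on $[0,D]$ for some $\beta,\gamma>0$ and $0<\alpha<1$. Then the solution of (5) is constant, at a fixed point, for*
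$$
t\ge \frac{2304\,\gamma}{\beta\,(1-2^{\alpha-1})}\;\kappa^{1+\alpha}D^{1-\alpha}. \tag{7}
$$

The feedback of Mo et al. satisfies these conditions with $\beta=\beta_1$ and $\gamma=8^{\alpha'}$.

### 3.2 The time-invariant control strategy for mean payoffs

Now let $\mathcal T$ be piecewise affine, with or without a fixed point. Node $i$ holds estimates $g_i,h_i$ and a counter $\theta_i$, all initialized arbitrarily in $\mathbb R$. It evaluates the defect in (2) in two scalings:
$$
\begin{aligned}
R_i(s)&=\mathcal T_i(h+sg)-h_i-(s+1)g_i,\\
Q_i(\lambda)&=\mathcal P_i(\lambda,g+\lambda h)-\lambda h_i-(1+\lambda)g_i .
\end{aligned}
$$
Thus $Q_i(\lambda)=\lambda R_i(1/\lambda)$ for $\lambda>0$, and $Q_i$ is continuous at $\lambda=0$.

Let $\omega$ and $\ell$ be the functions of period 8 given on $[0,8]$ by
$$
\omega(\theta)=\min\{1,(\theta-2)_+,\sqrt{8-\theta}\},\qquad \ell(\theta)=(1-|\theta-5|)_+^3 .
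$$
Modulo 8, $\omega=0$ on $[0,2]$, $\omega=1$ on $[3,7]$, and $\ell=0$ outside $[4,6]$. Put
$$
k(\theta)=1+\int_0^{\theta_+}\omega(u)\,du,\qquad \sigma(r)=\operatorname{sgn}(r)\min\{1,|r|^{1/3}\}.
$$
Write $\omega_i=\omega(\theta_i)$ and $k_i=k(\theta_i)$, and define the local test
$$
e_i=\sigma\Big(k_i\max_{0\le\lambda\le1/k_i}|Q_i(\lambda)|\Big).
$$
The maximum is a finite computation, because $Q_i$ is piecewise affine in $\lambda$. Note that $|\sigma(R_i(k_i))|\le e_i\le1$, and that $e_i=0$ exactly when $R_i(s)=0$ for all $s\ge k_i$. The protocol is
$$
\begin{aligned}
\dot g_i&=\omega_i\,k_i^2\,Q_i(\ell(\theta_i))^{1/3},\\
\dot h_i&=(1-\omega_i)\,\sigma(R_i(k_i)),\\
\dot\theta_i&=\omega_i+(1-\omega_i)\frac{e_i}{k_i}+k_i\Big(\max_{j\in\mathcal N[i]}\theta_j-\theta_i\Big)^{1/3}.
\end{aligned} \tag{8}
$$
Its right-hand side is continuous and time-invariant, and has no parameter to be tuned to the problem.

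While $\omega_i=1$, the node sweeps a discount down to zero and corrects $g_i$. While $\omega_i=0$, it corrects $h_i$, and its counter moves only if its test fails or a neighbor is ahead. Alternating two updates within one differential equation is a device of Branicky (1995), and increasing a parameter until a test succeeds goes back at least to Mårtensson (1985).

In the next three lemmas, Assumption 1 holds and $\mathcal T$ is piecewise affine. The pair $(g^*,h^*)$ is that of Lemma 1(a), and $\tilde g=g-g^*$, $\tilde h=h-h^*$.

**Lemma 4.** *Every maximal solution of (8) exists on $[0,\infty)$ and has nondecreasing counters. Moreover,*
$$
|\dot h_i|\le k_i\dot\theta_i,\qquad \|\tilde g(t)\|\le\max\Big\{\|\tilde g(0)\|,\;2\max_{s\le t}\|\tilde h(s)\|\Big\}. \tag{9}
$$

For a given solution, let $V_0$ be the set of nodes whose counters are bounded. The protocol cannot stall at a wrong answer on this set.

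**Lemma 5.** *The set $V_0$ contains all out-neighbors of its nodes. After a finite time, each $i\in V_0$ has a constant state, with $e_i=0$ and $g_i=g_i^*$.*

The main step is that it cannot run forever either.

**Lemma 6.** *Along every solution, $V_0=V$.*

**Theorem 2.** *Suppose Assumption 1 holds and $\mathcal T$ is piecewise affine. From every initial state, every solution of (8) becomes constant after a finite time, and its final $(g,h)$ is a Bellman pair.*

*Proof.* By Lemmas 4–6, all states become constant with $e_i=0$. Hence (2) holds for $s\ge\max_ik_i$. ∎

In particular, (8) is self-stabilizing. After a change of graph or data, or a corruption of the states, it finds a Bellman pair again without being restarted. The time deformation used by Mo et al. now applies directly.

**Theorem 3.** *Multiply the right-hand side of (8) by $\bar\eta(t)$. Under the hypotheses of Theorem 2, the resulting protocol is fully distributed and singularity-free, and computes a Bellman pair in prescribed time. Under the hypotheses of Theorem 1, the same modification of (5) has these properties and computes a fixed point.*

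*Proof.* In the time variable $\tau\in[0,\infty)$, a solution on $[0,T_p)$ solves the undeformed equation. It is therefore at rest from some finite $\tau^*$ on. Take $T_p^*=T_p\tau^*/(1+\tau^*)$. ∎

### 3.3 The vanishing-discount control strategy

With simultaneous moves, a Bellman pair need not exist, so the test in (8) is unavailable. We follow the discounted solutions instead.

**Assumption 2.** The map $F:[0,1]\times\mathbb R^n\to\mathbb R^n$ is continuous and semialgebraic. For some $\bar x$ and $\rho_0$, and all $\lambda,x,y$,
$$
\|F(\lambda,x)-F(\lambda,y)\|\le(1-\lambda)\|x-y\|,\qquad \|F(\lambda,\bar x)-\bar x\|\le\rho_0\lambda .
$$

A semialgebraic $\mathcal T$ satisfying Assumption 1 gives two families, both computable locally:
$$
F^{\rm avg}(\lambda,x)=\mathcal P(\lambda,(1-\lambda)x),\qquad F^{\rm tot}(\lambda,x)=\mathcal T((1-\lambda)x).
$$
The first always satisfies Assumption 2, with $\bar x=0$ and $\rho_0=\|\mathcal T(0)\|$. The second does so if $\mathcal T$ has a fixed point $\bar x$, with $\rho_0=\|\bar x\|$.

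For $\lambda>0$, let $z(\lambda)$ be the fixed point of the contraction $F(\lambda,\cdot)$. Then $\|z(\lambda)-\bar x\|\le\rho_0$, and $z$ is semialgebraic. As in Bewley and Kohlberg (1976), Lemma 1(c) gives a limit $z^*=z(0^+)$, which satisfies $z^*=F(0,z^*)$. It also gives constants $K\ge0$ and $\lambda_0,\vartheta\in(0,1]$ with
$$
\lambda\|z'(\lambda)\|\le K\lambda^\vartheta\qquad(0<\lambda\le\lambda_0). \tag{10}
$$
The nodes know none of these constants.

Set $\lambda(t)=e^{-\tau(t)}$ for $t<T_p$ and $\lambda(t)=0$ afterwards. Let $\psi(s)=\operatorname{sgn}(s)\min\{1,(|s|-1)_+\}$. The protocol is
$$
\dot x_i=\phi(r_i)+\bar\eta(t)\,\psi\!\Big(\frac{r_i}{\lambda(t)^2}\Big),\qquad r_i=F_i(\lambda(t),x)-x_i, \tag{11}
$$
where $\phi$ is admissible and
$$
\lim_{r\downarrow0}\frac{\phi(r)}{r^\alpha}=\infty\quad\text{for every }\alpha>0. \tag{12}
$$
A bounded example is $\phi(r)=\operatorname{sgn}(r)/\ln(e+1/|r|)$, with $\phi(0)=0$.

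The diverging gain acts only outside the shrinking band $|r_i|\le\lambda^2$, in the spirit of funnel control (Ilchmann, Ryan and Sangwin, 2002). The next lemma implies that the first term of (11) eventually keeps the residual inside this band by itself.

**Lemma 7.** *Suppose Assumption 2 holds and $\phi$ is admissible and satisfies (12). Then (11) has a unique solution on $[0,T_p)$. For each integer $N\ge3$ there is $\tau_N\ge\ln(1/\lambda_0)$ such that*
$$
\phi(\lambda^{N+1})/\bar\eta\ge(K+N+1)\lambda^\vartheta\qquad\text{for }\tau\ge\tau_N. \tag{13}
$$
*With $\rho=\max\{\rho_0,\|x(0)-\bar x\|\}$, we have*
$$
\|x(t)-z(\lambda(t))\|\le\lambda(t)^N\qquad\text{whenever }\tau(t)\ge\tau_N+2\rho+1. \tag{14}
$$

**Theorem 4.** *Suppose Assumption 2 holds and $\phi$ is admissible and satisfies (12). Then (11) is singularity-free. From every initial state it has a unique solution, which is continuously differentiable on $[0,\infty)$ and equals $z^*$ for all $t\ge T_p$.*

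*Proof.* Define $T_p^*$ by $\tau(T_p^*)=\tau_3+2\rho+1$. On $[T_p^*,T_p)$ we have $\lambda\le1/e$, so (14) gives
$$
\|r\|\le2\|x-z(\lambda)\|\le2\lambda^3\le\lambda^2 .
$$
The second term of (11) therefore vanishes there. As $t\uparrow T_p$, we get $x\to z^*$ and $\dot x_i=\phi(r_i)\to0$. For $t\ge T_p$ the constant $z^*$ is a solution, and it is the only continuation by Lemma 2. ∎

**Corollary 1.** *Let $\phi$ be admissible and satisfy (12). The following hold from every initial state, with (11) fully distributed and singularity-free.*

(a) *For a finite zero-sum stochastic game and $F=F^{\rm avg}$, $x(T_p)$ is the value of the undiscounted game.*

(b) *If that game is turn-based, there is $T'<T_p$ with the following property. For $t\in[T',T_p)$, any actions attaining the $F_i(\lambda(t),x(t))$ are optimal for all discount factors sufficiently close to one, that is, Blackwell optimal.*

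(c) *Let $\mathcal T$ be semialgebraic, satisfy Assumption 1 and have a fixed point, and let $F=F^{\rm tot}$. Then $x(T_p)$ is a fixed point independent of $x(0)$. If also $\mathcal T$ is order-preserving, $\mathcal T(0)\ge0$, and a nonnegative fixed point exists, then $x(T_p)$ is the least nonnegative fixed point.*

**Remark 2.** Unlike in Theorem 3, the state may keep moving until $T_p$. The largest gain that multiplies a nonzero signal is at most $(\tau_3+2\rho+2)^2/T_p$. For the logarithmic feedback, (13) with $N=3$ follows from $e^{\vartheta\tau}\ge4(K+4)(1+\tau)^3/T_p$. For fixed $\vartheta$, $\rho$ and $T_p$, this gain is therefore $O(\ln^2((K+4)/\lambda_0))$.

The last theorem shows that (12) cannot be weakened, and that semialgebraicity cannot simply be omitted.

**Theorem 5.** *Let $\phi$ be admissible.*

(a) *Protocol (11) with $F^{\rm avg}$ is singularity-free and computes the value in prescribed time for every finite zero-sum stochastic game if and only if (12) holds.*

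(b) *There is an order-preserving nonexpansive $\mathcal T:\mathbb R\to\mathbb R$ with a unique fixed point for which (11) with $F^{\rm tot}$ cannot both be singularity-free and compute that point in prescribed time.*

## 4 Examples

The following examples are solved in closed form.

### 4.1 A multichain process

Let states 1 and 2 be absorbing, with payoffs 0 and 1. Let state 3 have payoff 0 and move to each of them with probability $1/2$. Then $g^*=(0,1,1/2)$. Under (5), the state diverges and the third residual obeys $\dot r_3=\phi(1)/2-\phi(r_3)$. For $\phi(r)=r^{1/3}$, it converges to $1/8$ instead of $1/2$. Thus fractional-power feedback alone distorts the mean payoff, whereas (8) stops at $g^*$.

### 4.2 Shortest paths with weights of either sign

Let $\mathcal T_i\equiv0$ at the sources and $\mathcal T_i(x)=\min_{(i,j)\in E}(w_{ij}+x_j)$ elsewhere. Suppose the sources have no outgoing edges and every node can reach one. Then $g_i^*$ is the minimum of zero and the mean weights of the cycles reachable from $i$. Hence (8) stops with $g_i<0$ exactly at the nodes that can reach a negative cycle. If all cycles are positive, it stops with $g=0$ and with $h$ equal to the distances. The progressiveness condition of GABF is not needed.

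### 4.3 A game on which fractional powers fail

The game $\Gamma_q$ goes back to Everett (1957) for $q=2$, and is used by Hansen et al. (2014) for general $q\ge2$. It has absorbing states *win* and *lose*, with payoffs 1 and 0, and a state 1 with payoff 0. At state 1, the maximizer picks $a$ and the minimizer picks $b$ in $\{1,\dots,q\}$. Play moves to *win* if $a=b$, stays if $a<b$, and moves to *lose* if $a>b$.

Take $x_{\rm win}=1$, $x_{\rm lose}=0$ and $x_1=1-\varepsilon\in[0,1]$, and put $S=1+\varepsilon+\dots+\varepsilon^{q-1}$. The mixed actions with weights $\varepsilon^{a-1}/S$ and $\varepsilon^{q-b}/S$ each give the continuation value $1/S$ against every reply. Therefore
$$
F_1^{\rm avg}(\lambda,x)-x_1=\frac{1-\lambda}{S}-(1-\varepsilon)=\frac{\varepsilon^q-\lambda}{S}. \tag{15}
$$
So $z_1(\lambda)=1-\lambda^{1/q}$, and the value is 1.

Apply the law of Mo et al. to $F^{\rm avg}(0,\cdot)$, with $q\alpha\ge1$. Then $\dot\varepsilon\ge-(\beta_1+\beta_2)\varepsilon$, so the value is never reached from $\varepsilon(0)>0$. After time deformation, the diverging gain remains active up to $T_p$.

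## 5 Conclusions

Fully distributed, singularity-free prescribed-time computation requires neither a shortest path structure nor geometric convergence of value iteration. For piecewise affine nonexpansive operators, a time-invariant protocol finds the mean payoff and a bias in finite time. For all finite zero-sum stochastic games, protocol (11) finds the undiscounted value at the deadline, and (12) describes exactly the admissible feedbacks for which it does so without a singularity.

These are convergence results for exact continuous-time dynamics, and they imply no bound on digital complexity. Theorem 2 gives no explicit settling time and does not assert Lyapunov stability or uniqueness of trajectories. Measurement noise, communication delays and expansive operators are not covered.

## References

Abounadi, J., Bertsekas, D. and Borkar, V. S. (2001). Learning algorithms for Markov decision processes with average cost. *SIAM J. Control Optim.* 40, 681–698.

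Akian, M., Gaubert, S., Naepels, U. and Terver, B. (2023). Solving irreducible stochastic mean-payoff games and entropy games by relative Krasnoselskii-Mann iteration. arXiv:2305.02458.

Baillon, J.-B. and Bruck, R. E. (1996). The rate of asymptotic regularity is $O(1/\sqrt n)$. In *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, Dekker, 51–81.

Bewley, T. and Kohlberg, E. (1976). The asymptotic theory of stochastic games. *Math. Oper. Res.* 1, 197–208.

Borkar, V. S. and Soumyanath, K. (1997). An analog scheme for fixed point computation, Part I: Theory. *IEEE Trans. Circuits Syst. I* 44, 351–355.

Branicky, M. S. (1995). Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoret. Comput. Sci.* 138, 67–100.

Cominetti, R., Soto, J. A. and Vaisman, J. (2014). On the rate of convergence of Krasnosel'skiĭ-Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.* 199, 757–772.

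Everett, H. (1957). Recursive games. In *Contributions to the Theory of Games III*, Princeton University Press, 47–78.

Garg, K., Baranwal, M., Gupta, R. and Benosman, M. (2023). Fixed-time stable proximal dynamical system for solving MVIPs. *IEEE Trans. Automat. Control* 68, 5029–5036.

Hansen, K. A., Ibsen-Jensen, R. and Miltersen, P. B. (2014). The complexity of solving reachability games using value and strategy iteration. *Theory Comput. Syst.* 55, 380–403.

Ilchmann, A., Ryan, E. P. and Sangwin, C. J. (2002). Tracking with prescribed transient behaviour. *ESAIM Control Optim. Calc. Var.* 7, 471–493.

Kohlberg, E. (1980). Invariant half-lines of nonexpansive piecewise-linear transformations. *Math. Oper. Res.* 5, 366–372.

Lee, J. and Ryu, E. K. (2025). Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. arXiv:2504.09913.

Lins, B. (2022). Convergence of iterates in nonlinear Perron-Frobenius theory. arXiv:2207.14098.

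Mårtensson, B. (1985). The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems Control Lett.* 6, 87–91.

Mertens, J.-F. and Neyman, A. (1981). Stochastic games. *Internat. J. Game Theory* 10, 53–66.

Mo, Y., Qin, J. and Dasgupta, S. (2026). Fully distributed singularity-free prescribed-time stabilization of the continuous-time generalized adaptive Bellman-Ford algorithm. arXiv:2607.26424.

Neyman, A. (2003). Real algebraic tools in stochastic games. In *Stochastic Games and Applications*, Kluwer, 57–75.

Orlov, Y. (2022). Time space deformation approach to prescribed-time stabilization: Synergy of time-varying and non-Lipschitz feedback designs. *Automatica* 144, 110485.

Robinson, S. M. (1981). Some continuity properties of polyhedral multifunctions. *Math. Programming Stud.* 14, 206–214.

Shapley, L. S. (1953). Stochastic games. *Proc. Natl. Acad. Sci. USA* 39, 1095–1100.

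Vigeral, G. (2010). Evolution equations in discrete and continuous time for nonexpansive operators in Banach spaces. *ESAIM Control Optim. Calc. Var.* 16, 809–832.

Wang, L. and Xiao, F. (2010). Finite-time consensus problems for networks of dynamic agents. *IEEE Trans. Automat. Control* 55, 950–955.

## Appendix

We write $\mathrm D^+$ for the upper right Dini derivative. For a maximum of finitely many continuous functions, it is at most the largest such derivative among the functions attaining the maximum. At a coordinate attaining a norm we treat the positive sign. The negative sign is symmetric, because all residual feedbacks are odd.

**Proof of Lemma 3:** By Lemma 2, the distance to each fixed point is nonincreasing. Hence the solution is global, and $x(t)$ and $\mathcal Tx(t)$ stay in one ball of radius $D$. In particular, $M\le2D$.

Let $r=\mathcal Tx-x$. If $r_i=\|r\|$, then $\dot x_i=\|\dot x\|$, and nonexpansiveness gives $\mathrm D^+r_i\le\|\dot x\|-\dot x_i=0$. So $\|r\|$ is nonincreasing.

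Put
$$
\mu=\frac{M\phi(M/4)}{8D},\qquad \nu=\frac{\mu^2}{2\phi(2M)}.
$$
Then $\nu\le\mu/2$ and $t_1=3M/(2\nu)$. On the compact set
$$
\Sigma=\{(s,t):0\le s\le t\le t_1,\ t-s\le M/(4\mu)\}
$$
define $v(s)=2M-\nu s$, $w(s,t)=v(s)-\mu(t-s)$, and
$$
A=\frac1\mu\int_w^v\phi(u)\,du,\qquad B=A+w.
$$
We have $M/4\le w\le v\le2M$, and
$$
\partial_tA=\phi(w),\qquad \partial_sB=-\phi(w)+\mu-\nu-\frac\nu\mu\big(\phi(v)-\phi(w)\big)\ge-\phi(w). \tag{16}
$$
We claim that on $\Sigma$
$$
a:=\|x(t)-x(s)\|\le A,\qquad b:=\|\mathcal Tx(t)-x(s)\|\le B. \tag{17}
$$

If $t-s=M/(4\mu)$, then $A\ge(t-s)\phi(M/4)=2D$, so both inequalities hold. If $s=0$, then $w\ge M$, so $a\le t\phi(M)\le A$ and $b\le a+M\le B$.

Suppose (17) fails. For small $\varepsilon>0$, the function
$$
\max\{a-A,\;b-B\}-\varepsilon(s+t)
$$
then has a positive maximum on $\Sigma$. It is attained at a point with $s>0$ and $t-s<M/(4\mu)$. There are two cases at this point.

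1) $a-A\ge b-B$. Then $s<t$, since $a=A=0$ when $s=t$. Choose $i$ with $x_i(t)-x_i(s)=a$. We get $r_i(t)\le b-a\le w$. By (16), the function $x_i(t)-x_i(s)-A-\varepsilon(s+t)$ has $t$-derivative at most $-\varepsilon$. Decreasing $t$ slightly contradicts maximality.

2) $b-B>a-A$. Choose $i$ with $\mathcal T_i(x(t))-x_i(s)=b$. Nonexpansiveness gives $r_i(s)\ge b-a\ge w$. By (16), the function $\mathcal T_i(x(t))-x_i(s)-B-\varepsilon(s+t)$ has $s$-derivative at most $-\varepsilon$. Decreasing $s$ slightly contradicts maximality.

Thus (17) holds. At $s=t=t_1$ it gives $\|r(t_1)\|\le v(t_1)=M/2$. ∎

**Proof of Theorem 1:** Assume the initial residual $M_0$ is positive, and put $M_l=2^{-l}M_0$. When the residual first equals $M_l$, the distance to $\operatorname{Fix}\mathcal T$ is at most $\min\{D,\kappa M_l\}$, by Lemma 3 and (3). By (6) and the hypotheses on $\phi$, the residual reaches $M_{l+1}$ within a further time
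$$
\frac{768\gamma}{\beta}\cdot\frac{\min\{D,\kappa M_l\}^2}{M_l^{1+\alpha}}.
$$
Over the indices with $M_l\ge D/\kappa$, the second factor sums to at most $2\kappa^{1+\alpha}D^{1-\alpha}$. Over the other indices, it sums to at most $\kappa^{1+\alpha}D^{1-\alpha}/(1-2^{\alpha-1})$. The total time is therefore at most the bound in (7), after which the residual is zero. ∎

**Proof of Lemma 4:** Solutions exist locally by Peano's theorem. All terms of $\dot\theta_i$ are nonnegative. At a largest counter the last term vanishes, so the largest counter has speed at most 1. Also
$$
|\dot h_i|\le(1-\omega_i)e_i\le\min\{1,k_i\dot\theta_i\}.
$$

The quantity $Q(\lambda)$ vanishes at $(g^*,h^*)$ for all $\lambda\in[0,1]$, and $\mathcal P(\lambda,\cdot)$ is nonexpansive. Hence
$$
|Q_i(\lambda)+y_i+\lambda\tilde g_i|\le\|y\|,\qquad\text{where } y=\tilde g+\lambda\tilde h. \tag{18}
$$
If $\tilde g_i=\|\tilde g\|$, then $\|y\|-y_i\le2\lambda\|\tilde h\|$, and so
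$$
Q_i(\lambda)\le\lambda\big(2\|\tilde h\|-\|\tilde g\|\big)\qquad(0\le\lambda\le1). \tag{19}
$$
Thus $\|\tilde g\|$ cannot increase while it exceeds $2\|\tilde h\|$, which proves (9). All states are bounded on bounded time intervals, so solutions are global. ∎

**Proof of Lemma 5:** If $\theta_i$ were bounded while the counter of an out-neighbor tended to infinity, then $\dot\theta_i$ would tend to infinity. So $V_0$ is closed under taking out-neighbors. Both $\mathcal T$ and (8) therefore restrict to $V_0$, and we work with these restrictions.

We have $\dot\theta_i\ge\omega(\theta_i)$, and $1/\omega$ is integrable just to the left of each multiple of 8. A counter with $\omega_i>0$ thus reaches the next multiple of 8 in finite time. A bounded counter can do this only finitely often. So eventually $\omega_i=0$ for all $i\in V_0$, and $k_i$ and $g_i$ are constant.

From then on, $h$ obeys (5) with feedback $\sigma$ and with the piecewise affine nonexpansive operator
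$$
h\mapsto\big(\mathcal T_i(h+k_ig)-(k_i+1)g_i\big)_{i\in V_0}.
$$
Since $|\dot h_i|\le e_i\le k_i\dot\theta_i$, both $e_i$ and $\dot h_i$ are integrable. Hence $h$ converges, and its limit is a fixed point of this operator. Theorem 1 applies to $\sigma$ with $\alpha=1/3$, so $h$ is constant after a finite time.

Now $e_i$ is constant and integrable, hence zero. Thus $(g,h)$ is a Bellman pair of the restricted operator. So is the restriction of $(g^*,h^*)$, and uniqueness of the mean payoff gives $g=g^*$ on $V_0$.

Only the last term of $\dot\theta_i$ now remains. Fix $i$, and let $\bar\theta$ be the largest counter among the nodes reachable from $i$, including $i$. This maximum is constant in time, and a node attaining it stays there. A reachable node $j$ with an out-neighbor at $\bar\theta$ obeys $\dot\theta_j=k_j(\bar\theta-\theta_j)^{1/3}$, and so arrives at $\bar\theta$ in finite time. Induction backwards along a path from $i$ to a maximizing node shows that $\theta_i$ becomes constant. ∎

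**Proof of Lemma 6:** Suppose $V_0\ne V$. By Lemma 5, each strongly connected component lies inside $V_0$ or outside it. Choose a component $C$ outside $V_0$ from which no other such component is reachable. Discard the nodes not reachable from $C$, since they do not affect the others.

After a finite time, the remaining nodes outside $C$ are at rest with $g_j=g_j^*$, and their counters are below all counters in $C$. We consider only later times. Put $\Theta=\max_{i\in C}\theta_i$. Then $\Theta\to\infty$ and $\mathrm D^+\Theta\le1$. Below, $m$ is any sufficiently large integer. Note that $k(\theta)\ge4m$ for $\theta\ge8m$.

*Step 1: the counters synchronize.* Let $\Lambda=\sum_{i\in C}(\Theta-\theta_i)$ and $\underline k=\min_{i\in C}k_i$. On a simple path in $C$ from a smallest counter to a largest one, some edge $(i,j)$ has $\theta_j-\theta_i\ge\Lambda/n^2$. Hence
$$
\mathrm D^+\Lambda\le n-\underline k\,(\Lambda/n^2)^{1/3}.
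$$
Since $\underline k\to\infty$, we have $\Lambda\le1/2$ from some time on.

While $\Theta\in[8m+3.5,8m+7]$, it follows that $\omega_i=1$ throughout $C$. Then $\dot\Theta=1$, and the inequality improves to $\mathrm D^+\Lambda\le-\underline k(\Lambda/n^2)^{1/3}$. So $\Lambda$ vanishes within time $3n^{2/3}/(2\underline k)\le1/2$. Consequently, while $\Theta\in[8m+4,8m+7]$, all counters in $C$ coincide and move at unit speed, and $h$ is constant.

*Step 2: the sweep computes $g^*$ exactly.* By (9) and $k(\theta)\le1+\theta_+$, there is $c_0>0$, independent of $m$, such that $H=c_0m^2$ satisfies
$$
\|\tilde g\|,\ \|\tilde h\|\le H/2\qquad\text{as long as }\Theta\le8m+8.
$$
Consider the interval on which $u=8m+6-\Theta$ decreases from 1 to 0. All nodes of $C$ use the discount $\lambda=u^3$. Let $y=\tilde g+\lambda\tilde h$. We show that $\|y\|\le H\lambda$ throughout the interval. This holds at $u=1$.

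Suppose that at some time $y_i=\|y\|>H\lambda$. Then $i\in C$, because $|y_j|\le H\lambda/2$ outside $C$. Moreover $\tilde g_i\ge H\lambda/2$, and (18) gives
$$
Q_i(\lambda)\le-\lambda\tilde g_i\le-Hu^6/2 .
$$
Since $\dot\lambda=-3u^2$,
$$
\frac{d}{dt}(y_i-H\lambda)\le u^2\Big(-16m^2(H/2)^{1/3}+\tfrac92H\Big)\le0 .
$$
The last inequality holds for large $m$, because the two terms have orders $m^{8/3}$ and $m^2$. This proves the bound on $\|y\|$. At $u=0$ it gives $g=g^*$.

*Step 3: the bias estimate stays bounded.* While $\Theta\in[8m+6,8m+12]$, every node of $C$ has $\ell(\theta_i)=0$. By (19), $\|\tilde g\|$ is then nonincreasing, so $g$ remains equal to $g^*$. Together with Step 1, this shows that eventually $h$ moves only when $g=g^*$.

At such times, $\tilde h_i=\|\tilde h\|$ implies
$$
R_i(s)=\mathcal T_i(h+sg^*)-\mathcal T_i(h^*+sg^*)-\tilde h_i\le0\qquad(s\ge0).
$$
Thus $\|\tilde h\|$ is eventually nonincreasing, and $h$ stays in a fixed closed ball $\mathcal B$ centered at $h^*$.

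*Step 4: the operator for the bias stops changing.* Let $\mathcal S_s(h)=\mathcal T(h+sg^*)-(s+1)g^*$. We show that there is $s_0$ with $\mathcal S_s=\mathcal S_{s_0}$ on $\mathcal B$ for all $s\ge s_0$. The argument is that of Lins (2022, Lemma 4.5).

Choose $s_0\ge0$ so that every polyhedral piece of $\mathcal T$ meeting $\mathcal B+s_0g^*$ also meets $\mathcal B+sg^*$ for arbitrarily large $s$. This is possible because there are finitely many pieces. Each such piece has $g^*$ as a recession direction. For $x$ in it, the function $s\mapsto\mathcal T(x+sg^*)-sg^*$ is therefore affine on $[0,\infty)$. This function stays within $\|x-h^*\|$ of $h^*+g^*$, so it is constant. The assertion follows.

*Step 5: the counters stop.* The nonexpansive map $\mathcal S_{s_0}$ fixes $h^*$, so it maps $\mathcal B$ into itself. Freeze the coordinates outside $C$ at their final values. This gives a piecewise affine nonexpansive operator on $\mathbb R^C$ that preserves the corresponding cube. By Brouwer's theorem, it has a fixed point in the cube. By Theorem 1, its flow (5) with feedback $\sigma$ settles within a time $t_*$ that is the same for all initial points of the cube.

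Consider the time interval in which $\Theta$ rises from $8m+1$ to $8m+2$. Since $\Lambda\le1/2$, every $i\in C$ has $\omega_i=0$ and $k_i\ge4m\ge s_0$. Also $g=g^*$. So $h$ follows the flow just described, and after time $t_*$ Step 4 gives $e_i=0$ throughout $C$.

On this interval, $\mathrm D^+\Theta\le\max_{i\in C}e_i/(4m)$. Hence $\Theta$ rises by at most $t_*/(4m)$, which is less than 1 for large $m$. This is a contradiction. ∎

**Proof of Lemma 7:** If $x_i-\bar x_i=\|x-\bar x\|\ge\rho_0$, Assumption 2 gives $r_i\le0$. So $\|x-\bar x\|\le\rho$ along the solution. Existence on $[0,T_p)$ follows, and uniqueness follows from Lemma 2.

By (12), $\phi(\lambda^{N+1})\ge\lambda^{\vartheta/2}$ for small $\lambda$. Since $\lambda=e^{-\tau}$ and $\bar\eta$ is polynomial in $\tau$, (13) holds for all large $\tau$.

Use $\tau\ge\tau_N$ as the time variable, and put $\delta=\|x-z(\lambda)\|\le2\rho$. If $x_i-z_i=\delta$, then
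$$
r_i=F_i(\lambda,x)-F_i(\lambda,z)-\delta\le-\lambda\delta .
$$
By (10) and (11),
$$
\mathrm D^+\delta\le-\psi(\delta/\lambda)-\phi(\lambda\delta)/\bar\eta+K\lambda^\vartheta .
$$
By (13) and $\vartheta\le1$, it follows that
$$
\mathrm D^+\delta\le-\psi(\delta/\lambda)-(N+1)\lambda\qquad\text{whenever }\delta\ge\lambda^N. \tag{20}
$$

While $\delta\ge2\lambda$, the right-hand side of (20) is below $-1$. So $\delta\le2\lambda$ at some time $\tau'\in[\tau_N,\tau_N+2\rho]$. If $\delta>\lambda^N$ held throughout $[\tau',\tau'+1]$, integrating (20) would give
$$
\delta(\tau'+1)\le e^{-\tau'}\big(2-4(1-e^{-1})\big)<0,
$$
which is impossible. Hence $\delta\le\lambda^N$ at some time no later than $\tau'+1$.

This inequality persists. Indeed, when $\delta\ge\lambda^N$, (20) gives $\mathrm D^+(\delta-\lambda^N)\le-(N+1)\lambda+N\lambda^N<0$. ∎

**Proof of Corollary 1:** (a) The vector $z(\lambda)$ is the normalized discounted value (Shapley, 1953). A finite stochastic game has an undiscounted value, equal to the limit of these vectors (Mertens and Neyman, 1981). Apply Theorem 4.

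(b) For an action $a$ at state $i$, let
$$
d_{ia}(\lambda)=\Big|\lambda c_i(a)+(1-\lambda)\sum_jp_{ij}(a)z_j(\lambda)-z_i(\lambda)\Big|.
$$
By Lemma 1(c), there is $N\ge3$ such that each $d_{ia}$ either vanishes for all small $\lambda$ or is at least $\lambda^N$ for all small $\lambda$. Apply (14) with $N+1$. For $t$ near $T_p$, an action attaining $F_i(\lambda(t),x(t))$ has $d_{ia}\le2\lambda^{N+1}<\lambda^N$. It is therefore of the first kind. Such actions attain the discounted optimality equations, and hence are optimal, for all small $\lambda$.

(c) Theorem 4 gives $x(T_p)=z^*=\mathcal Tz^*$. Under the additional hypotheses, let $\hat x\ge0$ be any fixed point. The contraction $F^{\rm tot}(\lambda,\cdot)$ maps the order interval $[0,\hat x]$ into itself. So $0\le z(\lambda)\le\hat x$, and the same holds for $z^*$. ∎

**Proof of Theorem 5:** Sufficiency in (a) is Corollary 1(a). The other two assertions follow from one observation.

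Consider a scalar instance of (11) whose residual $r(\lambda,x)$ satisfies
$$
r(\lambda,x)\ge0\ \ (x\le0),\qquad r(\lambda,1)<0\ \ (\lambda>0),\qquad r(\lambda,x)\le f(1-x)\ \ (0\le x\le1),
$$
where $f$ is continuous and increasing, with $f(0)=0$. By the first two conditions, the solution from $x(0)=0$ stays in $[0,1)$ for $t<T_p$. Suppose that it reaches 1 at $T_p$ and that the protocol is singularity-free. On $[T_p^*,T_p)$, the positive function $\varepsilon=1-x$ then satisfies $\dot\varepsilon\ge-\phi(f(\varepsilon))$ and tends to zero. Therefore
$$
\int_0^{\varepsilon(T_p^*)}\frac{du}{\phi(f(u))}\le T_p. \tag{21}
$$

For (a), take $\Gamma_q$ with $x_{\rm win}(0)=1$ and $x_{\rm lose}(0)=0$. These two coordinates stay constant. For $x_1\le0$, every continuation value is at least $x_1$, so $r_1\ge0$. By (15), the other two conditions hold with $f(u)=u^q$. Then (21) and the monotonicity of $\phi$ give
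$$
\frac{u}{\phi(u^q)}\le\int_0^u\frac{ds}{\phi(s^q)}\longrightarrow0\qquad(u\downarrow0).
$$
Thus $\phi(r)/r^{1/q}\to\infty$ as $r\downarrow0$ for every $q\ge2$, which is (12).

For (b), let $\xi(u)=\max\{r\in[0,1/2]:\phi(r)\le u\}$. This function is nondecreasing, and positive for $u>0$. Let $f$ be the odd function with $f(u)=\int_0^u\xi$ for $u\ge0$, and put $\mathcal T(x)=x+f(1-x)$. This map is order-preserving and nonexpansive, and its only fixed point is 1.

The residual $\mathcal T((1-\lambda)x)-x$ satisfies the three conditions above. For $0<u\le1$ we have $f(u)\le\xi(u)$, so $\phi(f(u))\le u$. The integral in (21) then diverges, a contradiction. ∎
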